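# An Optimal Polynomial-Time Metric for Sequential Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploitability measures how far a strategy profile is from the *Nash equilibria* (NE) of a two-player zero-sum game. Algorithms that target the *sequential equilibrium* (SE) have lacked a comparable measure. We define the *sequential gap* Γ, which can be computed in polynomial time in every two-player game with perfect recall, zero-sum or not. Every profile lies within $C\,\Gamma^{1/D}$ of an exact SE, where $D$ is the larger dimension of the two strategy spaces and $C$ depends only on the game. In realization plans the bound improves to $C\,\Gamma$. When the gap is small, such an equilibrium can be found in polynomial time. The exponent $1/D$ is attained, and no efficient metric does essentially better. Unless P = NP, no polynomial-time metric with singly exponential constants has exponent $1/(D-D^{\alpha})$ for any fixed $\alpha\in(0,1)$, even in zero-sum games. We also prove error bounds for the maximum information set regret used in experiments.

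## 1 Introduction

Large imperfect-information games are solved by iterative methods such as counterfactual regret minimization (CFR) (Zinkevich et al., 2007). Their output is judged by its exploitability. This number is easy to compute and vanishes exactly at the NE. It also bounds the distance to the NE linearly in realization plans (Hoffman, 1952; Gilpin et al., 2012).

An NE may play badly after a mistake. The *extensive-form perfect equilibrium* (EFPE) (Selten, 1975) and the SE (Kreps & Wilson, 1982) repair this, and several iterative methods now aim at them. It has been unclear how to judge their output. The paper that introduces sequential perturbed CFR (SPCFR) (Anonymous, n.d.) reports finding no metric for closeness to the SE. It plots the maximum information set regret instead and reads it as closeness to the EFPE.

The difficulty is that off-path beliefs are ratios of vanishing probabilities. Removing one unlikely mistake can reverse a belief elsewhere in the tree, so error bounds for linear systems do not apply. General bounds from real algebraic geometry give only exponents that are exponentially small in the dimension.

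This paper determines how well the distance to the SE can be measured efficiently. We give a polynomial-time computable function Γ with

$$\frac{\Gamma(\beta)}{2n}\ \le\ \operatorname{dist}(\beta)\ \le\ C\,\Gamma(\beta)^{1/D},\tag{1}$$

where $\operatorname{dist}$ is the distance to the set of SE and $n$ is the number of actions. The proof is a rounding algorithm that turns an approximate solution into a nearby exact one. We then show that the exponent is exact for Γ and optimal to first order among polynomial-time metrics. Finally, we show what the maximum information set regret certifies: closeness to the SE, with a linear bound on realization plans in zero-sum games.

## 2 Related Work

Kreps & Wilson (1982, Proposition 6) characterize the SE as limits of approximate best responses to completely mixed profiles; see also the formulation in Halpern et al. (2016). Our gap assigns a number to that characterization, so its zero set is theirs. The quantitative bounds and their optimality are our contribution.

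Farina et al. (2017) run CFR in a perturbed game and report the maximum information set regret. Bernasconi et al. (2022) and Ren et al. (2025) let the perturbation vanish and use similar statistics. To our knowledge, no bound on the distance to the SE in terms of these statistics was known.

Gatti & Panozzo (2012) and Gatti et al. (2016) study exact verification of the SE and give polynomial-time tests for two players. A yes-or-no test says little about an iterate, which is rarely an exact equilibrium. With three players, recognizing an SE strategy profile is NP-hard (Hansen et al., 2010). Etessami & Yannakakis (2010) and Etessami (2021) separate small regret from small distance in multiplayer games.

Our linear bound is an analogue of the polyhedral error bounds of Hoffman (1952) and Robinson (1981). Arranging trembles in infinitely separated levels is the idea behind lexicographic probability systems (Blume et al., 1991). Miltersen & Sørensen (2010) compute refinements with trembles that are polynomial in an infinitesimal. We extract such levels from a single approximate solution and bound how far this moves it.

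## 3 Preliminaries

### 3.1 Extensive-Form Games

**Tree Structure.** $G$ is a finite two-player game with perfect recall. Chance probabilities are positive rationals, payoffs $u_1,u_2$ are rationals in $[-1,1]$, and $|G|$ is the encoding length. The opponent of player $i$ is $j$. Player $i$ has information sets $\mathcal I_i$, and $A(I)$ is the set of actions at $I$. We put

$$n=\sum_I|A(I)|,\qquad D_i=\sum_{I\in\mathcal I_i}(|A(I)|-1),\qquad D=\max(D_1,D_2),$$

and assume $D_1,D_2\ge1$.

**Strategies.** A profile β gives a distribution $\beta(\cdot|I)$ at every information set. We use the norm $\|\beta-\beta'\|=\max_{I,a}|\beta(a|I)-\beta'(a|I)|$.

Let $s_J$ be the sequence of the owner's actions that leads to $J$, and let $Ja$ be its extension by $a$. The *realization plan* of a strategy (von Stengel, 1996) is given by $y(\varnothing)=1$ and $y(Ja)=y(s_J)\beta(a|J)$. The plans of player $j$ form a polytope of dimension $D_j$. Its positive points correspond to completely mixed strategies. The two plans determine the distribution of play, and each coordinate of a plan is $n$-Lipschitz in β.

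**Beliefs.** Let $p(h)$ be the product of the chance probabilities on the path to node $h$, and let $s_j(h)$ be the sequence of player $j$ on that path. For $I\in\mathcal I_i$ and a plan $y$ of player $j$, put

$$w_I(y)=\sum_{h\in I}p(h)\,y(s_j(h))\in[0,1].$$

By perfect recall, the Bayes belief at $I$ under a completely mixed profile is $p(h)y(s_j(h))/w_I(y)$. It does not depend on the strategy of player $i$.

### 3.2 Equilibria of the Game

**Definition 1. (Sequential Equilibrium)** *A profile β is an SE if there are completely mixed profiles $\tau^t\to\beta$ whose Bayes beliefs converge to some μ, such that at every $I\in\mathcal I_i$ the strategy $\beta_i$ is an optimal continuation against $\beta_j$ under $\mu(\cdot|I)$.*

The set of SE is nonempty and compact (Kreps & Wilson, 1982). We write $\operatorname{dist}(\beta)$ for the distance from β to this set. We write $\operatorname{dist}_{\rm plan}(\beta)$ for the same distance measured between realization plans in the maximum norm.

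### 3.3 Regret

Fix a strategy $\beta_i$ and a completely mixed $\tau_j$ with plan $y$. Let $q(I,a)$ be the conditional payoff at $I$ from playing $a$ and then following $\beta_i$. The *counterfactual value* $c(I,a;\beta_i,y)=w_I(y)q(I,a)$ is linear in $y$. The *loss* of $a$ is

$$\ell(I,a)=\max_b q(I,b)-q(I,a).$$

Define $q^*$ and $\ell^*$ in the same way, with an optimal continuation in place of $\beta_i$. They depend only on $\tau_j$.

Let $r_I$ be the largest conditional gain at $I$ from replacing $\beta_i$ by any other strategy. Then

$$r_I\le\sum_{J,b}\beta(b|J)\ell(J,b),\qquad \beta(a|I)\ell^*(I,a)\le r_I\le\sum_{J,b}\beta(b|J)\ell^*(J,b),\tag{2}$$

with sums over $J\in\mathcal I_i$. These are the usual regret decompositions. The first follows by telescoping the values of $\beta_i$ along the play of a best response. For the others, telescoping the optimal values along the play of $\beta_i$ shows that $r_I$ is the expected sum of $\ell^*$ over the actions taken from $I$ onward.

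For a completely mixed profile τ, the *maximum information set regret* $r(\tau)$ is the largest $r_I$ over both players when τ is played.

## 4 Method

We first define the metric and then round profiles with a small gap to exact equilibria. The last subsection applies the rounding to quantities used in practice.

### 4.1 The Sequential Gap

**Definition 2. (Sequential Gap)** *A completely mixed profile τ is an ε-witness for β if $\|\tau-\beta\|\le\varepsilon$ and, for each player $i$, every action with $\beta_i(a|I)>\varepsilon$ has loss at most ε when $\beta_i$ plays against $\tau_j$. The gap $\Gamma(\beta)$ is the infimum of the ε for which a witness exists.*

The gap needs no beliefs as input, and β may contain zeros. For fixed ε, the search for $\tau_j$ is the following linear system in an unnormalized plan $y$:

$$\begin{aligned}
&y\ge1,\qquad \textstyle\sum_a y(Ja)=y(s_J),\\
&|y(Ja)-\beta(a|J)\,y(s_J)|\le\varepsilon\,y(s_J),\\
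&c(I,b;\beta_i,y)-c(I,a;\beta_i,y)\le\varepsilon\,w_I(y)\quad\text{whenever }\beta(a|I)>\varepsilon .
\end{aligned}\tag{3}$$

Here $J$ ranges over $\mathcal I_j$, $I$ over $\mathcal I_i$, and $a,b$ over the available actions.

**Theorem 1.** *In every two-player game:*

*(a) For rational β, the gap can be computed to within $2^{-b}$ by solving $2b$ systems of the form (3), hence in polynomial time.*

*(b) Γ is $2n$-Lipschitz and vanishes at every SE. Hence $\Gamma(\beta)\le2n\operatorname{dist}(\beta)$.*

*(c) Neither player can gain more than $4n\,\Gamma(\beta)$ by deviating from β.*

The proof is in Appendix A.

### 4.2 Rounding to an Exact Equilibrium

**Theorem 2.** *There is a constant $C=2^{\operatorname{poly}(|G|)}$ such that every profile β satisfies*

$$\operatorname{dist}(\beta)\le C\,\Gamma(\beta)^{1/D},\qquad \operatorname{dist}_{\rm plan}(\beta)\le C\,\Gamma(\beta).$$

*In particular, $\Gamma(\beta)=0$ if and only if β is an SE. Given rational β and ε with $\Gamma(\beta)<\varepsilon<1/C$, Algorithm 1 returns an exact rational SE and its beliefs in polynomial time. The output meets whichever of the two bounds is requested, with ε in place of $\Gamma(\beta)$.*

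The proof is in Appendix B, which also defines the constant $K=2^{\operatorname{poly}(|G|)}$ used below.

The algorithm writes each plan of a witness as a mixture of at most $D+1$ vertices of a best-response polytope. Any positive reweighting of these vertices preserves the opponent's best response at every information set. A tiny probability or a tiny loss forces a large ratio between two mixture weights. One of the at most $D$ consecutive ratios between them must then be large. The algorithm makes these ratios infinite.

---
**Algorithm 1** Rounding by scale separation

**Input:** game $G$, profile β, accuracy ε

1. Solve (3) to obtain an ε-witness τ. Set $\eta=3n\varepsilon$.
2. For each player $j$, with opponent $i$:
   - Find a pure strategy $\pi_i$ that is optimal against $\tau_j$ at every information set.
   - Let $P_j$ be the polytope of plans of $j$ against which $\pi_i$ picks an action of largest counterfactual value everywhere.
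   - Write the plan of $\tau_j$ as $\sum_{k=0}^m\lambda_kv_k$, with vertices $v_k$ of $P_j$, $m\le D_j$ and $\lambda_0\ge\dots\ge\lambda_m>0$.
   - For the first bound, set $S=\{k\ge1:(\lambda_k/\lambda_{k-1})^D\le K\eta\}$. For the second, set $S=\{k\ge1:\lambda_k\le K\eta\}$.
   - Let $y_j^t$ be the mixture of the $v_k$ with weights proportional to $\lambda_k\,t^{|S\cap\{1,\dots,k\}|}$.
3. Return the limits, as $t\to0$, of the behavior strategies and beliefs of $(y_1^t,y_2^t)$.
---

### 4.3 Maximum Information Set Regret

**Theorem 3.** *There is a constant $C=2^{\operatorname{poly}(|G|)}$ such that every completely mixed τ satisfies*

$$\operatorname{dist}(\tau)\le C\,r(\tau)^{1/(D_1+D_2)},\qquad \operatorname{dist}_{\rm plan}(\tau)\le C\sqrt{r(\tau)}.$$

*If the game is zero-sum, then $\operatorname{dist}_{\rm plan}(\tau)\le C\,r(\tau)$. Conversely, every SE is a limit of completely mixed profiles with $r\to0$.*

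Thus a vanishing $r$ certifies approach to the SE. It cannot distinguish the EFPE from other SE.

**Corollary 1.** *Let $C$ be as in Theorem 2.*

*(a) If the payoffs of $G$ are changed by at most ε, every SE of the new game has gap at most $2\varepsilon$ in $G$. Its plans are therefore within $2C\varepsilon$ of those of an SE of $G$.*

*(b) Perturb $G$ by giving each action its own minimum probability in $(0,\delta]$. If τ is a γ-Nash equilibrium of the perturbed game and reaches every information set with probability at least ρ, then $\Gamma(\tau)\le\delta+\sqrt{\gamma/\rho}$.*

Both proofs are in Appendix C.

For example, take a zero-sum game with at most $H$ player moves on any path. Perturbed CFR with uniform minimum probability δ has $\gamma=O(T^{-1/2})$ after $T$ iterations (Farina et al., 2017), and $\rho=\Omega(\delta^{H-1})$. With $\delta=T^{-1/(2H+2)}$, its average plans are within $O(T^{-1/(2H+2)})$ of an SE. For large $T$, Algorithm 1 converts them into an exact one.

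## 5 Lower Bounds

### 5.1 Game Setting

All our examples are zero-sum, with binary decisions and payoffs in $\{0,\pm1\}$. Each information set is attached to one sequence of its owner. We identify an action with the sequence that ends in it.

**Scenarios.** Chance draws a scenario uniformly from a list. A scenario specifies a payoff and either one sequence or one sequence of each player, in a given order. The owner of each sequence is placed at its information sets one after another. If she leaves the sequence, the game ends with payoff 0. If all the sequences are completed, the payoff is made. A player sees only which information set she is at, and the game has perfect recall.

**Tests.** Let $s,s_1,\dots,s_m$ be sequences of one player. The test $[s\le s_1+\dots+s_m]$ gives her opponent a new information set, attached to the empty sequence, with actions *pass* and *challenge*. It adds $m+1$ scenarios, in each of which one of the listed sequences is followed by *challenge*. The challenger wins 1 after $s$ and loses 1 after each $s_l$. Against a positive plan $x$, passing is optimal exactly when $x(s)\le\sum_l x(s_l)$.

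**Ladders.** A ladder of length $k$ on a sequence $o$ has actions $g_1,\dots,g_k$ at distinct information sets. The set of $g_1$ is attached to $o$.

- In a *deep* ladder, the set of $g_l$ is attached to $g_{l-1}$ for $l\ge2$.
- In a *flat* ladder, each $l\ge2$ has a further information set, attached to $o$, with an action $e_l$. The set of $g_l$ is attached to $e_l$, and we add the test $[g_{l-1}\le e_l]$.

Playing a ladder *at rate* θ means choosing each $g_l$ with probability θ and each $e_l$ with probability $\theta^{l-1}$. Then $x(g_l)=\theta^lx(o)$, and the ladder's tests hold with equality.

### 5.2 Results

**Theorem 4.** *Let $k\ge2$ and $\theta\in(0,1/2]$. There are zero-sum games, depending only on $k$, with the following properties.*

*(a) $D=k$, and some profile has $\Gamma\le\theta^D$ and $\operatorname{dist}\ge\theta$.*

*(b) $D=2k$, and each player moves at most twice. Some completely mixed profile has $\Gamma,r\le2\theta^k$, yet is at distance at least θ from every SE of every game obtained by changing the payoffs by at most $1/4$.*

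*(c) The tree has $O(k)$ nodes, and some profile has $\Gamma\le2^{-k}$ and $\operatorname{dist}_{\rm plan}\ge1/2$.*

The proof is in Appendix D. Part (a) shows that the exponent in (1) is exact. Part (b) shows that an exponent of order $1/D$ persists in shallow trees, even if we may adjust the payoffs. Part (c) shows that the constant must be exponential.

One might hope that a different metric avoids this loss. For the NE of a zero-sum game, the distance itself can be computed by linear programming and bisection. The next theorem rules out anything similar for the SE.

**Theorem 5.** *Fix $\alpha\in(0,1)$ and a polynomial $p$. Suppose that a nonnegative function $M(G,\beta)$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the input length, and that*

$$2^{-p(|G|)}M(G,\beta)\ \le\ \operatorname{dist}(\beta)\ \le\ 2^{p(|G|)}M(G,\beta)^{1/(D-D^\alpha)}$$

*in all zero-sum games with $D\ge2$. Then P = NP.*

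*The same holds with exponent $(3+\alpha)/D$ for zero-sum games in which each player moves at most three times. In those games it is NP-hard to distinguish $\operatorname{dist}(\beta)\le2^{-D/4}$ from $\operatorname{dist}(\beta)\ge1/2$.*

The proof is in Appendix E.

## 6 Conclusion

The sequential gap gives algorithms for the SE a stopping criterion with a guarantee. It bounds exploitability, bounds the error in realization plans linearly, and permits exact rounding. For behavior at all information sets its exponent is $1/D$, and no efficient metric with singly exponential constants can improve this to first order unless P = NP.

These results concern the quality of a given profile. They do not show that SPCFR drives the gap to zero. The constants are exponential in the worst case, and we have not measured them on benchmark games. Identifying classes of games with moderate constants is a natural next step.

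## References

- Anonymous (n.d.). Counterfactual regret minimization for sequential equilibrium. Manuscript.
- Bernasconi, Marchesi & Trovò (2022). Last-iterate convergence to trembling-hand perfect equilibria. arXiv:2208.08238.
- Blume, Brandenburger & Dekel (1991). Lexicographic probabilities and equilibrium refinements. *Econometrica*.
- Etessami (2021). The complexity of computing a (quasi-)perfect equilibrium for an n-player extensive form game. *Games and Economic Behavior*.
- Etessami & Yannakakis (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*.
- Farina, Kroer & Sandholm (2017). Regret minimization in behaviorally-constrained zero-sum games. *ICML*.
- Gatti, Gilli & Panozzo (2016). Further results on verification problems in extensive-form games. Working paper.
- Gatti & Panozzo (2012). New results on the verification of Nash refinements for extensive-form games. *AAMAS*.
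- Gilpin, Peña & Sandholm (2012). First-order algorithm with O(ln(1/ε)) convergence for ε-equilibrium in two-person zero-sum games. *Mathematical Programming*.
- Gold (1978). Complexity of automaton identification from given data. *Information and Control*.
- Grötschel, Lovász & Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Halpern, Pass & Seeman (2016). Computational extensive-form games. arXiv:1506.03030.
- Hansen, Miltersen & Sørensen (2010). The computational complexity of trembling hand perfection and other equilibrium refinements. *SAGT*.
- Hoffman (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*.
- Kreps & Wilson (1982). Sequential equilibria. *Econometrica*.
- Miltersen & Sørensen (2010). Computing a quasi-perfect equilibrium of a two-player game. *Economic Theory*.
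- Ren, Sun, Ma, Zhang & Wang (2025). Last-iterate convergence in adaptive regret minimization for approximate extensive-form perfect equilibrium. arXiv:2508.07699.
- Robinson (1981). Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*.
- Selten (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory*.
- von Stengel (1996). Efficient computation of behavior strategies. *Games and Economic Behavior*.
- Zinkevich, Johanson, Bowling & Piccione (2007). Regret minimization in games with incomplete information. *NIPS*.

## A Proof of Theorem 1

(a) The conditions on $\tau_1$ and $\tau_2$ in Definition 2 are separate. Apart from $y\ge1$, system (3) is homogeneous. It is therefore feasible exactly when some positive plan satisfies its remaining constraints. Dividing these by $y(s_J)$ and $w_I(y)$ gives the conditions on $\tau_j$. A witness for ε is a witness for every larger value, and $\Gamma\le1$. Bisection proves the claim.

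(b) Fix τ, which fixes all beliefs. Changing $\beta_i$ to $\beta_i'$ one information set at a time shows that each $q(I,a)$ changes by at most $n\|\beta-\beta'\|$. Each loss changes by at most twice this amount. So an ε-witness for β is an $(\varepsilon+2n\|\beta-\beta'\|)$-witness for $\beta'$.

If β is an SE, take $\tau^t$ from Definition 1. The values $q(I,a)$ of $\beta_i$ against $\tau^t_j$ converge to those under $(\beta,\mu)$. The loss of every action in the support of β therefore tends to 0, and $\Gamma(\beta)=0$.

(c) Let τ be an ε-witness. Losses are at most 2, so $\beta(a|I)\ell(I,a)\le2\varepsilon$ for every action. By (2),

$$r_I\le2n\varepsilon\quad\text{for all }I\in\mathcal I_i,\text{ when }\beta_i\text{ plays against }\tau_j.\tag{4}$$

Averaging over her first information sets, player $i$ gains at most $2n\varepsilon$ against $\tau_j$. Replacing $\tau_j$ by $\beta_j$ changes the payoff of each of her strategies by at most $n\varepsilon$. Let $\varepsilon\downarrow\Gamma(\beta)$. ∎

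## B Proof of Theorem 2

**Separating scales.** Let $P\subseteq[0,1]^N$ be a polytope of dimension at most $d\ge1$, and let $y\in P$. A *ratio* is a pair $(f,g)$ of linear functions with $0\le f\le g\le1$ on $P$ and $g(y)>0$. Fix a finite family of ratios. Choose $K\ge d+1$ so that every nonzero value of their functions at a vertex of $P$ is at least $(d+1)/K$.

By Carathéodory's theorem, $y$ is a convex combination $\sum_{k=0}^m\lambda_kv_k$ of vertices, with $m\le d$ and $\lambda_0\ge\dots\ge\lambda_m>0$. For a set $S\subseteq\{1,\dots,m\}$ of *cuts*, put $\nu_k=|S\cap\{1,\dots,k\}|$ and

$$y^t=\frac{\sum_k\lambda_kt^{\nu_k}v_k}{\sum_k\lambda_kt^{\nu_k}}\in P,\qquad 0<t\le1.$$

Write $y^0=\lim_{t\to0}y^t$ and $[f/g]=\lim_{t\to0}f(y^t)/g(y^t)$.

**Lemma 1.** *Let $0<\eta<1/K$.*

*(a) Take $S=\{k\ge1:(\lambda_k/\lambda_{k-1})^d\le K\eta\}$. Every ratio with $f(y)\le\eta g(y)$ has $[f/g]=0$. Every ratio satisfies $|[f/g]-f(y)/g(y)|\le K^2\eta^{1/d}$.*

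*(b) Take $S=\{k\ge1:\lambda_k\le K\eta\}$. Every ratio with $f(y)\le\eta$ and $f(y)<g(y)/K$ has $[f/g]=0$. This includes every ratio with $f(y)\le\eta g(y)$. Moreover, $\|y^0-y\|_\infty\le K^2\eta$.*

*Proof.* For a function $f$ of the family with $f(y)>0$, let $k(f)$ be the first index with $f(v_k)>0$. Then

$$\frac{d+1}{K}\,\lambda_{k(f)}\le f(y)\le(d+1)\lambda_{k(f)}.\tag{5}$$

Call a maximal interval of indices on which $\nu_k$ is constant a *block*. Fix a ratio, and let $B$ be the block containing $k(g)$. Since $0\le f\le g$, both functions vanish at all vertices before $k(g)$. Hence the limit exists, and

$$[f/g]=\frac{\sum_{k\in B}\lambda_kf(v_k)}{\sum_{k\in B}\lambda_kg(v_k)}.\tag{6}$$

It is zero if $f(y)=0$, or if some cut $k$ satisfies $k(g)<k\le k(f)$. When $f(y)>0$, (5) gives

$$\lambda_{k(f)}/\lambda_{k(g)}\le K f(y)/g(y).\tag{7}$$

(a) Put $\theta=(K\eta)^{1/d}<1$. If $0<f(y)\le\eta g(y)$, the left side of (7) is at most $\theta^d$. So $k(f)>k(g)$, and this left side is a product of at most $d$ factors $\lambda_k/\lambda_{k-1}$. One factor is at most θ, and its index is the required cut.

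For the error bound, note that the first index after $B$, if there is one, is a cut. Every index after $B$ therefore has $\lambda_k\le\theta\lambda_{k(g)}$. By (5), these indices contribute a fraction $\omega\le K\theta$ of $g(y)$. By (6),

$$f(y)/g(y)=(1-\omega)[f/g]+\omega z$$

for some $z\in[0,1]$. The error is at most $K\theta\le K^2\eta^{1/d}$.

(b) Let $f(y)>0$ satisfy the two conditions. Then (7) gives $k(f)>k(g)$, and (5) gives $\lambda_{k(f)}\le K\eta$. So $k(f)$ is the required cut. The cuts form a final segment of the indices, of total weight at most $dK\eta\le K^2\eta$. The point $y^0$ is obtained by deleting this segment and renormalizing, which gives the last claim. ∎

**Application to the game.** Let τ be completely mixed. By backward induction, choose a pure strategy $\pi_i$ that is optimal against $\tau_j$ at every $I\in\mathcal I_i$. Define

$$\Delta_{I,a}(y)=c(I,\pi_i(I);\pi_i,y)-c(I,a;\pi_i,y).$$

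Let $P_j$ be the set of plans of player $j$ on which every $\Delta_{I,a}$ is nonnegative. It contains the plan of $\tau_j$ and has dimension at most $D_j$.

Against any positive $y\in P_j$, the actions of $\pi_i$ have zero loss. By (2), $\pi_i$ is then optimal at every information set, so

$$\ell^*(I,a)=\Delta_{I,a}(y)/w_I(y).\tag{8}$$

We use three kinds of ratios on $P_j$:

- *action ratios* $(y(Ja),\,y(s_J))$ for $J\in\mathcal I_j$;
- *belief ratios* $(p(h)y(s_j(h)),\,w_I(y))$ for $h\in I\in\mathcal I_i$;
- *loss ratios* $(\Delta_{I,a}(y)/2,\,w_I(y))$ for $I\in\mathcal I_i$.

The last pair is a ratio because payoffs lie in $[-1,1]$.

For every pure $\pi_i$, these functions and the constraints of $P_j$ have encoding length polynomial in $|G|$. By Cramer's rule, so do the vertices of $P_j$. One explicit $K=2^{\operatorname{poly}(|G|)}$ therefore serves for both players, all $d\le D$ and all τ.

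Choose cuts for each player, and let $\tau^t$ be the profile with plans $(y_1^t,y_2^t)$. It is completely mixed, because $y_j^t$ gives positive weight to the same vertices as the positive plan of $\tau_j$. By (6), its strategies and beliefs converge to some $(\beta^*,\mu^*)$.

Each action of player $i$ has an action ratio on $P_i$ and a loss ratio on $P_j$.

**Lemma 2.** *If, for every action, one of these two ratios has limit 0, then $\beta^*$ is an SE with beliefs $\mu^*$.*

*Proof.* By (8), $\beta^*(a|I)\,\ell^*(I,a)\to0$ for every action, where $\ell^*$ is computed against $\tau_j^t$. By the last inequality in (2), the regret of $\beta_i^*$ against $\tau_j^t$ tends to 0 at every information set. Conditional payoffs are continuous in the belief and the continuation strategies. So $\beta_i^*$ is optimal everywhere under $(\beta^*,\mu^*)$. ∎

**Lemma 3.** *If τ is an ε-witness for β, then every action satisfies $\min\{\tau(a|I),\ell^*(I,a)\}\le3n\varepsilon$, where $\ell^*$ is computed against τ.*

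*Proof.* If $\beta(a|I)\le\varepsilon$, then $\tau(a|I)\le2\varepsilon$. Otherwise $\ell(I,a)\le\varepsilon$. For each $b$, the difference $q^*(I,b)-q(I,b)$ is the expected regret at the player's next information set, counted as 0 if there is none. By (4) it lies in $[0,2n\varepsilon]$. Thus $\ell^*(I,a)\le\varepsilon+2n\varepsilon$. ∎

**Completing the proof.** Set $C=4nK^2$. If $\Gamma(\beta)\ge1/C$, both bounds hold because distances are at most 1. Otherwise take $\Gamma(\beta)<\varepsilon<1/C$, an ε-witness τ, and $\eta=3n\varepsilon<1/K$.

By Lemma 3, one of the two ratios of each action is at most η. With $d=D$, either choice of cuts in Lemma 1 sends all these ratios to 0. By Lemma 2, the limit $\beta^*$ is an SE.

With the first choice of cuts,

$$\|\beta^*-\beta\|\le\varepsilon+K^2(3n\varepsilon)^{1/D}\le C\varepsilon^{1/D}.$$

With the second, the plans of $\beta^*$ and β differ by at most $n\varepsilon+3nK^2\varepsilon\le C\varepsilon$. Letting $\varepsilon\downarrow\Gamma(\beta)$ gives the two bounds. Together with Theorem 1(b) and compactness, they identify the zero set of Γ.

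The witness comes from linear programming. A rational point of an explicitly given rational polytope can be written as a convex combination of affinely independent vertices in polynomial time (Grötschel et al., 1988, Section 6.5). The cuts require only rational comparisons, and (6) gives the output. ∎

## C Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Write $r=r(\tau)$. If $r=0$, then τ is an SE. Otherwise apply the construction of Appendix B to τ. By (2),

$$\tau(a|I)\,\ell^*(I,a)\le r\quad\text{for every action.}\tag{9}$$

We may assume that each threshold η below is less than $1/K$. Otherwise the corresponding bound is trivial for a suitable $C$.

For the first bound, put $\eta_i=r^{D_i/(D_1+D_2)}$, so that $\eta_1\eta_2=r$. By (9), each action of player $i$ has $\tau(a|I)\le\eta_i$ or $\ell^*(I,a)\le\eta_j$. Apply Lemma 1(a) on each $P_i$ with $d=D_i$ and threshold $\eta_i$. Lemma 2 gives an SE within $K^2r^{1/(D_1+D_2)}$ of τ. For the second bound, apply Lemma 1(b) with $\eta=\sqrt r$.

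Now let the game be zero-sum. The two plans of τ, together with their best-response counterfactual values, are feasible for the primal and dual sequence-form linear programs (von Stengel, 1996). If $x$ is the plan of the owner of $I$ and $y$ is the other plan, the slack complementary to $x(Ia)$ is $\Delta_{I,a}(y)$. The duality gap is the sum of the players' gains from deviating, which is at most $2r$.

Hoffman's bound states that the distance to a nonempty rational polyhedron is at most the largest constraint violation times a factor singly exponential in the encoding length. So our solution lies within $2^{\operatorname{poly}(|G|)}r$ of an optimal primal-dual pair. That pair satisfies complementary slackness. Hence there is $K'=2^{\operatorname{poly}(|G|)}$, with $K'\ge K$, such that

$$\min\{x(Ia),\Delta_{I,a}(y)\}\le K'r\quad\text{for every action.}\tag{10}$$

Put $\eta=K'r$. Each action has a ratio that meets the hypothesis of Lemma 1(b):

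- If $\tau(a|I)\ge1/K$, its loss ratio is at most η by (9).
- If $\ell^*(I,a)\ge1/K$, its action ratio is at most η by (9).
- Otherwise both ratios are below $1/K$, and one has numerator at most η by (10).

Lemmas 1(b) and 2 give $\operatorname{dist}_{\rm plan}(\tau)\le K^2K'r$.

For the converse, an SE has an ε-witness τ for every $\varepsilon>0$. Lemma 3 and (2) give $r(\tau)\le6n^2\varepsilon$. ∎

**Corollary 1.** (a) The profile has gap 0 in the new game. Returning to the payoffs of $G$ changes each loss by at most $2\varepsilon$.

(b) Use τ as its own witness. If $\tau(a|I)>\delta$, the owner of $I$ may move probability $\tau(a|I)-\delta$ from $a$ to an action with the largest $q(I,\cdot)$. This gains at least $\rho\,(\tau(a|I)-\delta)\,\ell(I,a)$, and the gain is at most γ. So either $\tau(a|I)\le\delta+\sqrt{\gamma/\rho}$ or $\ell(I,a)\le\sqrt{\gamma/\rho}$. ∎

## D Proof of Theorem 4

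**Lemma 4.** *Take a game of Section 5.1 and change its payoffs by at most $1/4$. Let $\beta^*$ be an SE that passes every test with positive probability. Let $x^t$ be one player's plans along a sequence as in Definition 1.*

*Then $x^t(s)=O(\sum_lx^t(s_l))$ for each test $[s\le s_1+\dots+s_m]$ on her sequences. If $\beta^*$ also gives positive probability to every $g_l$ of her ladder on $o$, then $x^t(o)=O(x^t(g_k))$.*

*Proof.* Let $\mu=\lim x^t(s)/(x^t(s)+\sum_lx^t(s_l))$ be the tester's belief in the scenario with $s$. Challenging gains at least $\frac12\mu-\frac32(1-\mu)$ over passing. So $\mu\le3/4$, which proves the first claim.

For a deep ladder, the second claim is immediate. For a flat ladder, chain the bounds $x^t(o)=O(x^t(g_1))$, $x^t(g_{l-1})=O(x^t(e_l))$ and $x^t(e_l)=O(x^t(g_l))$. ∎

We also use the following observation. If no move of the opponent precedes an information set in any scenario, then the belief there is uniform over its scenarios.

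(a) Player 2 has a deep ladder of length $k$ on the empty sequence. Player 1 has an action $o$, followed by an information set with an action $a$. There are two scenarios. In one, $a$ is followed by $g_k$ and player 1 loses 1. The other consists of $g_k$ alone and pays 0. Then $D=k$.

Let β avoid $o$, choose $a$ surely, and play the ladder at rate θ. Take witnesses that tend to β and agree with it for player 2. Her losses tend to 0, because her beliefs concentrate on the second scenario. Avoiding $o$ is optimal, and $a$ has loss $\theta^k$. So $\Gamma(\beta)\le\theta^k$.

A profile at distance less than θ gives positive probability to $a$ and to every $g_l$. Then $a$ is strictly suboptimal, so the profile is not an SE.

(b) Player 2 has a flat ladder of length $k$ on the empty sequence. She has one more information set, attached to the empty sequence, with an action $b$. Add the test $[g_k\le b]$ and four scenarios in which $b$ costs her 1. Then $D_1=k$ and $D_2=2k$.

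Let τ play the ladder at rate θ and give probability $\theta^k$ to $b$ and to each challenge. Every test holds with equality, so player 1 is indifferent everywhere. At the ladder's information sets, all conditional payoffs have absolute value at most $\theta^k$. At the remaining set, only $b$ has a positive loss, and that loss is at most 1. Hence $\Gamma(\tau),r(\tau)\le2\theta^k$.

Suppose that an SE of a game with payoffs within $1/4$ lies at distance less than θ from τ. It gives positive probability to every pass and every $g_l$. By Lemma 4, it gives positive probability to $b$. But $b$ gains at most $3/2$ in one scenario and loses at least $1/2$ in each of four others. The five scenarios are equally likely, so $b$ is strictly suboptimal, a contradiction.

(c) Player 2 has actions $b_1,\dots,b_k$ at separate information sets attached to the empty sequence. Add the tests $[b_l\le b_{l+1}+b_{l+1}]$ for $l<k$, and three scenarios in which $b_k$ costs her 1.

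Let β pass every test and play $b_l$ with probability $2^{-l}$. All tests hold with equality. As witnesses tend to β, only $b_k$ retains a positive loss. So $\Gamma(\beta)\le2^{-k}$.

An SE at plan distance less than $1/2$ gives positive probability to $b_1$ and to every pass. By Lemma 4, it gives positive probability to $b_k$. This action gains at most 1 in each of two scenarios and loses 1 in each of three, a contradiction. ∎

## E Proof of Theorem 5

Satisfiability remains NP-complete when each clause contains only positive or only negative literals (Gold, 1978). Let φ be such a formula, with clauses of both kinds. Let $m$ be its total number of variables and clauses. Fix $k\ge2$ and use either deep or flat ladders.

**The game.** Player 1 has an information set, attached to the empty sequence, with an action $o$. She has a ladder $g_1,\dots,g_k$ on $o$. For each variable $v$, she has an information set attached to $o$ with an action $a_v$.

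Player 2 has a ladder $g'_1,\dots,g'_k$ on the empty sequence. For each variable $v$, she has an information set attached to the empty sequence with an action $b_v$.

We add:

- the test $[g_k\le\sum_{v\in Q}a_v]$ for each positive clause $Q$;
- the test $[g'_k\le\sum_{v\in Q}b_v]$ for each negative clause $Q$;
- for each $v$, a *conflict* scenario in which $a_v$ is followed by $b_v$ and player 1 loses 1;
- for each $v$, a scenario that consists of $b_v$ alone and pays 0.

The game has size polynomial in $k$ and $m$. With deep ladders, $k\le D\le k+m+1$. With flat ladders, $D\le3k+m$ and each player moves at most three times.

For rational $\theta\in(0,1/2]$, let $\beta^\theta$ play both ladders at rate θ and pass every test. It gives probability 0 to $o$ and to all $a_v$ and $b_v$. The game does not depend on θ.

**If φ is satisfiable, then $\operatorname{dist}(\beta^\theta)\le\theta^k$.** Fix a satisfying assignment. Modify $\beta^\theta$ by giving probability $\theta^k$ to $a_v$ when $v$ is true and to $b_v$ when $v$ is false. Take completely mixed profiles that converge to the result and whose beliefs converge. We check every information set.

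- *Tests.* In a test on player 1, the common factor $x^t(o)$ cancels from the beliefs. After this cancellation, the left side of every test has a positive limit. Ladder tests hold with equality. In each clause test, the left side is $\theta^k$ and the right side is at least $\theta^k$. So passing is optimal.
- *Ladders.* Their information sets occur only in test scenarios, which now pay 0 whatever the owner does.
- *The set of $a_v$.* The alternative to $a_v$ pays 0. The action $a_v$ pays at most 0, and exactly 0 when $v$ is true.
- *The set of $o$.* Both actions pay 0, because $a_v$ and $b_v$ are never both used.
- *The set of $b_v$.* It is reached with positive probability, while $o$ has probability 0. The conflict node therefore has belief 0, and both actions pay 0.

This also covers deviations at several information sets. Against the opponent's strategy and these beliefs, no continuation earns more than 0, and the profile earns 0. It is therefore an SE.

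**If $\operatorname{dist}(\beta^\theta)<\theta$, then φ is satisfiable.** Let $\beta^*$ be an SE at distance less than θ. It gives positive probability to every pass, every $g_l$ and every $g'_l$. By Lemma 4, every positive clause contains a variable with $\beta^*(a_v)>0$. Likewise, every negative clause contains a variable with $\beta^*(b_v)>0$. Here $\beta^*(\cdot)$ denotes the probability of an action at its own information set.

The information set of $g_k$ occurs only on the left side of the positive clause tests, and its belief is uniform. If any of these tests were challenged with positive probability, $g_k$ would have a negative payoff while its alternative pays 0. So they are all passed surely.

The payoff of $a_v$ therefore comes only from its conflict scenario, which has positive belief. It is negative whenever $\beta^*(b_v)>0$. Hence $\beta^*(a_v)$ and $\beta^*(b_v)$ are never both positive. Setting $v$ true exactly when $\beta^*(a_v)>0$ satisfies φ.

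**Consequences.** Flat ladders with $k\ge m$ and $\theta=1/2$ have $D\le4k$. This proves the last statement of the theorem.

Now suppose that $M$ exists, and let γ be its exponent.

- For $\gamma=1/(D-D^\alpha)$, use deep ladders with $k\ge(m+2)^{1/\alpha}$.
- For $\gamma=(3+\alpha)/D$, use flat ladders with $k\ge(m+4)/\alpha$.

In both cases $k$ can be taken polynomial in $m$, and $1/\gamma\le k-1$.

We may assume that $p$ takes nonnegative integer values. Put $C=2^{p(|G|)}$ and $\theta=C^{-k}/2$. The profile $\beta^\theta$ has polynomial encoding length. If φ is satisfiable, then $M(G,\beta^\theta)\le C\theta^k$. If it is not, then

$$M(G,\beta^\theta)\ge(\theta/C)^{1/\gamma}\ge(\theta/C)^{k-1}=2C\theta^k.$$

Computing $M$ to within $\theta^k/4$ takes polynomial time and decides φ. Hence P = NP. ∎
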